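# Sparse Linear Regression on All but a Polynomially Small Fraction of Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse linear regression one observes $y=Xw^*+\xi$ for a design $X\in\mathbb R^{N\times d}$ and a $k$-sparse vector $w^*$, and wants to estimate $Xw^*$. Chandrasekaran, Meka, and Stavropoulos showed that this is tractable for very ill-conditioned designs if the algorithm may fail on a $\delta$ fraction of the supports. Feng removed the condition number from their bound. For constant error, both algorithms use order $k^4/\delta$ samples, which is no better than least squares once $\delta\le1/d$. The factor $1/\delta$ is unavoidable for the single preconditioner on which both rely.

We move this factor from the sample complexity into the running time. For every design and every fixed $\eta>0$, we obtain constant prediction error on a $1-\delta$ fraction of the supports from $k^{1+\eta}\,\mathrm{polylog}(d/\delta)$ samples, in time $\mathrm{poly}(N,d,1/\delta)$. In particular, $\delta$ can be any inverse polynomial in $d$. The result extends to unknown support distributions that are far from uniform.

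The main tool is a deterministic *list* of $\mathrm{poly}(1/\delta)$ preconditioners, each with only $\mathrm{poly}(k,\log(1/\delta))$ exceptional dimensions, such that almost every support is handled by some member of the list.

## 1 Introduction

Let $X\in\mathbb R^{N\times d}$ be known, let $w^*\in\mathbb R^d$ have at most $k$ nonzero entries, and let $\xi$ be noise. Sparse linear regression asks us to use $y=Xw^*+\xi$ to find $\widehat w$ with small prediction error

$$\varepsilon=\frac1N\|X(w^*-\widehat w)\|_2^2 .$$

At constant noise level, a search over all supports needs $O(k\log(d)/\varepsilon)$ samples [RWY11], but takes time $d^{\Theta(k)}$. Convex relaxations are efficient, but their guarantees require a well-conditioned design [CT05, BRT09], or one whose structure permits preconditioning [KKMR22, KKMR23].

Chandrasekaran, Meka, and Stavropoulos [CMS26] avoid such requirements by giving up on a $\delta$ fraction of the supports. Their bound depends doubly logarithmically on the sparse condition number. Feng [Fen26] eliminated that dependence. Provided $X$ has no $k$-sparse null vector, Feng's algorithm succeeds with probability $1-\gamma$ over $\sigma$-sub-gaussian noise using

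$$N=O\left(\frac{\sigma^2}{\varepsilon^2}\Big(\frac{k^4}{\delta}+k^2\log\frac d\gamma\Big)\right)\tag{1}$$

samples.

Both papers construct one preconditioner, which controls the coefficients outside an exceptional set of coordinates. In general this set must have size $\Omega(k^2/\delta)$ [CMS26], and Feng's construction attains that size. So the method cannot combine sublinear sample complexity with failure probability $1/d$.

This also limits the support distributions that can be treated. The extension described in [CMS26] needs a samplable distribution with min-entropy above $(k-1)\log d$, and that paper asks whether much weaker assumptions suffice.

### 1.1 Our results

We make no assumption on $X$. Throughout, $C$ denotes a universal constant whose value may change from line to line, and

$$\Lambda:=\log(4k/\delta).$$

**Theorem 1.1.** *Let $X\in\mathbb R^{N\times d}$, $2\le k\le d$, $\delta,\gamma\in(0,1/2)$, and $\eta\in(0,1]$. There is a randomized algorithm for which, with probability at least $0.9$, a $1-\delta$ fraction of the sets $S\in\binom{[d]}k$ have the following property.*

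*Let $w^*$ be any vector supported on $S$ with $\|Xw^*\|_2\le\sqrt N$, and let $\xi$ be $\sigma$-sub-gaussian. On input $y=Xw^*+\xi$, with probability at least $1-\gamma$ over $\xi$, the output satisfies*

$$\frac1N\|X(w^*-\widehat w)\|_2^2\le C\sigma\sqrt{\frac{(k+\Lambda^{15})\log(d/\gamma)}N}+C\sigma^2\,\frac{k^{1+\eta}\Lambda^{20}+\log(1/\gamma)}N .\tag{2}$$

*The algorithm performs $\mathrm{poly}(N,d)\,(k/\delta)^{O(1/\eta)}$ real-arithmetic operations, and then solves one $\ell_1$-constrained least-squares problem of that size.*

For $\varepsilon\le1$, error $\varepsilon$ is therefore reached with

$$N=O\left(\frac{\sigma^2(k+\Lambda^{15})\log(d/\gamma)}{\varepsilon^2}+\frac{\sigma^2k^{1+\eta}\Lambda^{20}}{\varepsilon}\right).$$

Compared with (1), the dependence on $1/\delta$ falls from linear to polylogarithmic, and the dependence on $k$ falls from quartic to nearly linear. For $\delta=d^{-c}$ with any constant $c$, the time is polynomial and $N=\sigma^2k^{1+\eta}\,\mathrm{polylog}(d/\gamma)/\varepsilon^2$.

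The only term that can exceed (1) is the one containing $\Lambda^{15}$, and it does so only when $k\le\mathrm{polylog}(1/\delta)$. We have not optimized the powers of $\Lambda$. As noted in [CMS26], a running time subpolynomial in $1/\delta$ would solve the worst-case problem, by taking $\delta=d^{-k}$.

The theorem also addresses the question about other support distributions. A random set $S\subseteq[d]$ is *$p$-spread* if $\Pr[T\subseteq S]\le p^{|T|}$ for all $T\subseteq[d]$.

**Corollary 1.2.** *Suppose that $S\in\binom{[d]}k$ is drawn from a distribution unknown to the algorithm. In each case below, the guarantee of Theorem 1.1 holds with probability $1-\delta$ over $S$, after the stated substitution in the error bound and the running time.*

*(a) The min-entropy of $S$ is at least $\log\binom dk-c\log d$. Replace $\delta$ by $\delta d^{-c}$.*

*(b) The set $S$ is $(s/d)$-spread, where $s\ge k$. Replace $k$ by $\min\{d,\lceil Cs\log k\rceil\}$.*

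For example, suppose the $k$ indices are generated in sequence, and each takes any given value with probability at most $d^{-\alpha}$ conditionally on its predecessors. Then (b) applies with $s=kd^{1-\alpha}$. For $k=d^{o(1)}$ and $\eta=\alpha/2$, this gives constant error from $d^{1-\Omega(\alpha)}$ samples in polynomial time, at every fixed entropy rate $\alpha>0$.

The dependence on $\delta$ comes from the following result.

**Theorem 1.3** (List of preconditioners, informal). *For every $X$, one can deterministically compute in polynomial time $O(\delta^{-6})$ preconditioners, each with $O(\Lambda^3(k+\Lambda)^3)$ exceptional dimensions. With probability $1-\delta$, a random $k$-element support is controlled by at least one of them.*

### 1.2 Intuition behind Theorem 1.3

Suppose the columns form $k^2/\delta$ clusters of near-duplicates. With probability about $\delta$, a support contains two columns of one cluster, and their coefficients can then be huge. A single preconditioner must prepare for this in most clusters. A list can devote one member to each cluster. We show that every design can be treated in a similar way.

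**A near-dependency reveals two elements.** Keep weights $\pi_j$ that describe how likely we believe $j\in S$ to be. After shrinking a few directions, we can normalize the columns to unit vectors $v_j$ that are nearly orthogonal on average under $\pi$.

If this preconditioner fails on $S$, then $\sum_{j\in S}b_jv_j\approx0$ for some large coefficients $b_j$. Let $i$ carry the largest one. Any linear test that responds to $v_i$ must then respond about as strongly, in total, to the rest of $S$.

We construct tests such that naming one costs about $1.5g$ nats, where $g$ is its response to $v_i$. Reweighting $\pi$ exponentially by the responses raises the log-likelihood of $S$ by nearly $2g$.

**A random support cannot be compressed much.** Each failure thus shortens the description of $S$ by a constant fraction of the cost of the test. Except with probability $\delta$, the total saving is $O(\log(1/\delta))$. The total cost is then also $O(\log(1/\delta))$, so we can try all sequences of tests.

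**From $k^3$ to $k^{1+\eta}$.** After we project out about $k^{1+\eta}$ random columns, a random support splits into nearly orthogonal blocks. Almost all blocks are singletons, and all have size $O(\Lambda)$. We use the list only on the non-singleton blocks.

**Comparison with earlier work.** The idea of preconditioning for a random support, and of combining a free subspace with an $\ell_1$ constraint, is due to [CMS26]. Our notion of control is modeled on the residual inequality in [Fen26]. Regression over an enlarged dictionary appears in [KKMR23].

Our normalization is a regularized Forster transform [For02]. We compute it by adapting the method of [LSW00, DR24]; see also [DTK23]. The compression step is the standard no-hypercompression argument [Grü07]. Section 4 uses the splitting argument of [BK85] and the decoupling approach to random submatrices [Tro08, CD12].

## 2 Preliminaries

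**Notation.** We write $x_j$ for the $j$-th column of $X$ and $\mathrm{Id}$ for the identity matrix. The vector $w_A\in\mathbb R^d$ agrees with $w$ on $A$ and is zero elsewhere. Unmarked norms are Euclidean or operator norms, and $\|x\|_M^2=x^\top Mx$. Logarithms are natural. Square roots, exponentials, and logarithms count as real-arithmetic operations.

A vector $\xi$ is $\sigma$-sub-gaussian if $\Pr[|\langle u,\xi\rangle|>x]\le2e^{-x^2/(2\sigma^2)}$ for all unit $u$ and all $x\ge0$. The noise is independent of the algorithm's randomness.

A set with law $\mu_p$ contains each index independently with probability $p$. A uniform $n$-subset of $[d]$ is $(n/d)$-spread. If $S$ is $p$-spread and $f_j\ge0$, then expanding the products gives

$$\mathbb E\prod_{j\in S}(1+f_j)\le e^{p\sum_jf_j},\qquad \mathbb E\Big[\mathbf 1[i\in S]\prod_{j\in S\setminus\{i\}}(1+f_j)\Big]\le p\,e^{p\sum_jf_j}.\tag{3}$$

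We use the intrinsic-dimension matrix Bernstein inequality ([Tro15, Theorem 7.3.1]; see also [Min17]). Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le b$ and $\sum_i\mathbb EZ_i^2\preceq V$. Then, for $x\ge\|V\|^{1/2}+b/3$,

$$\Pr\Big[\Big\|\sum_iZ_i\Big\|>x\Big]\le14\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+bx/3}\Big).$$

**Claim 2.1.** *Let $Y$ be a sum of independent matrices $0\preceq Y_i\preceq b\,\mathrm{Id}$, and suppose $\|\mathbb EY\|\le m$. Then*

$$\Pr\big[\|Y-\mathbb EY\|>m/2\big]\le14\,(1+\operatorname{tr}\mathbb EY/m)\,e^{-m/(10b)}.$$

*Proof.* The bound is trivial if $m<10b$. Otherwise apply the inequality with $x=m/2$. For $V$, take $b\,\mathbb EY$ plus a positive semidefinite rank-one matrix that raises its norm to $bm$. □

### 2.1 Preconditioners

**Definition 2.2.** A matrix $M\in\mathbb R^{N\times N}$ is an *$\ell$-preconditioner* for $X$ if

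$$0\preceq M\preceq\mathrm{Id},\qquad\operatorname{tr}(\mathrm{Id}-M)\le\ell,\qquad\operatorname{range}(\mathrm{Id}-M)\subseteq\operatorname{colspan}(X).$$

It *$\rho$-controls* a set $S$ if every $w$ supported on $S$ satisfies

$$|w_j|\,\|x_j\|_M\le\rho\,\|Xw\|\qquad\text{for all }j\in S.$$

The basic example is the projection away from $\ell$ exceptional columns. The definition also lets us shrink a direction without removing it.

## 3 The list of preconditioners

Given $M$, put $U=\{j:\|x_j\|_M>0\}$ and $v_j=M^{1/2}x_j/\|x_j\|_M$ for $j\in U$. The construction uses the following normalization, proved in Section 3.3.

**Lemma 3.1** (Scaling). *Let $c_1,\dots,c_d>0$ have sum $m$. In $\mathrm{poly}(N,d,m,1/\min_jc_j)$ operations one can deterministically compute a $5m$-preconditioner with $\sum_{j\in U}c_jv_jv_j^\top\preceq\mathrm{Id}$.*

Fix the parameters

$$p=k/d,\qquad\bar k=k+4\Lambda,\qquad\rho=10\Lambda,$$

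$$g_0=\max\{100,\lceil2\log(42\bar k\log\rho)\rceil\},\qquad K=9\rho^2e^{g_0}.$$

The algorithm builds a tree. Each node has weights $\pi\in\mathbb R^d$ and a cost, and we write $\pi(J)=\sum_{j\in J}\pi_j$. A node is *active* if its cost is at most $4\log(4/\delta)$.

> **Algorithm 1** PreconditionerList$(X,k,\delta)$
>
> Create a root of cost $0$ with $\pi_j=p$ for all $j$. Process every active node as follows.
>
> 1. Apply Lemma 3.1 with $c_j=K\pi_j$, and add the resulting $M$ to the list.
> 2. Set $\lambda_j=1/\rho$ for $j\in U$. For $a\in U$, let $\phi_a(j)=|\langle v_a,v_j\rangle|/\lambda_j$ if $j\in U$, and $\phi_a(j)=0$ otherwise. These functions always refer to the current $\lambda$.
> 3. While some $a\in U$ and some integer $g\ge g_0$ satisfy
> $$\pi(\{j:\phi_a(j)\ge1.05g\})\ge e^{-g},$$
> record the *test* $(a,g)$, and set $\lambda_j\leftarrow\max\{\lambda_j,|\langle v_a,v_j\rangle|/g\}$ for all $j\in U$.
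> 4. Using the final $\lambda$, create one child for each test $(a,g)$. The child has weights $\pi_je^{0.9\phi_a(j)}$, and its cost exceeds its parent's by $g$.

**Theorem 3.2.** *Let $k\ge2$ and $\delta\in(0,1/2)$. Algorithm 1 uses $\mathrm{poly}(N,d,k,1/\delta)$ operations. It outputs at most $2(4/\delta)^6$ matrices, each an $\ell$-preconditioner with $\ell=O(\Lambda^3(k+\Lambda)^3)$. If $S$ is any $(k/d)$-spread random set, then with probability at least $1-\delta$ one of these matrices $10\Lambda$-controls $S$.*

We first analyze a single node, and then follow a path down the tree.

### 3.1 Properties of the tests

**Lemma 3.3.** *At an active node with $\pi([d])\le\bar k$, Step 3 records at most $21d\log\rho$ tests. When it ends, the following hold.*

*(i) $\sum_{(a,g)}e^{-1.5g}\le1/2$, where the sum is over the recorded tests.*

*(ii) $\sum_j\pi_j(e^{0.9\phi_a(j)}-1)\le1$ for every $a\in U$.*

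*(iii) For every $i\in U$, either $\phi_i(i)=\rho$, or some test $(a,g)$ has $\phi_a(i)=g$.*

*Proof.* Each $\lambda_j$ is nondecreasing and stays in $[1/\rho,1]$. It can therefore grow by a factor of at least $1.05$ at most $21\log\rho$ times. Recording $(a,g)$ causes such growth on a nonempty set of weight at least $e^{-g}$. This bounds the number of tests, and gives $\sum_{(a,g)}e^{-g}\le21\bar k\log\rho$. Multiplying by $e^{-g_0/2}$ proves (i).

For (ii), first consider the indices with $\phi_a(j)\ge1.05g_0$. Group them by the integer $g$ with $1.05g\le\phi_a(j)<1.05(g+1)$. Since the loop has stopped, they contribute at most

$$\sum_{g\ge100}e^{-g}e^{0.945(g+1)}<1/3.$$

Every other index satisfies $e^{0.9\phi_a(j)}-1\le\phi_a(j)+e^{g_0}\phi_a(j)^2$. By Lemma 3.1,

$$\sum_j\pi_j\phi_a(j)^2\le\rho^2\sum_{j\in U}\pi_j\langle v_a,v_j\rangle^2\le\rho^2/K=e^{-g_0}/9.$$

Cauchy–Schwarz and $\bar k\le e^{g_0}$ then give $\sum_j\pi_j\phi_a(j)\le1/3$. The total is at most $1/3+1/3+1/9$.

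For (iii), the final $\lambda_i$ equals either $1/\rho$, or $|\langle v_a,v_i\rangle|/g$ for a recorded test $(a,g)$. □

By (ii), the total weight grows by at most $1$ from a parent to a child. Active nodes have depth at most $4\Lambda$. By induction on the depth, the hypothesis $\pi([d])\le\bar k$ holds at every active node.

**Lemma 3.4** (Consequence of a failure). *Suppose the matrix $M$ of an active node does not $\rho$-control $S$. Then at least one of the following holds.*

*(a) Some test $(a,g)$ has $\sum_{j\in S}\phi_a(j)\ge2g-1$.*

*(b) Some $i\in S\cap U$ has $\sum_{j\in S\setminus\{i\}}\phi_i(j)\ge\rho-1$.*

*Proof.* Let $w$ witness the failure, and put $b_j=w_j\|x_j\|_M$. Choose $i\in S\cap U$ to maximize $\lambda_i|b_i|$, and call the maximum $B$. Some $|b_j|$ exceeds $\rho\|Xw\|$, and $\lambda_j\ge1/\rho$, so $B>\|Xw\|$.

The vector $\sum_{j\in S\cap U}b_jv_j=M^{1/2}Xw$ has norm less than $B$. Take its inner product with $v_a$, and use $|b_j\langle v_a,v_j\rangle|=\lambda_j|b_j|\phi_a(j)$. This gives

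$$B\phi_a(i)\le B+B\sum_{j\in S\setminus\{i\}}\phi_a(j)\qquad\text{for every }a\in U.$$

Now apply Lemma 3.3(iii). If $\phi_i(i)=\rho$, the choice $a=i$ gives (b). Otherwise a test with $\phi_a(i)=g$ gives (a). □

### 3.2 Most supports are controlled

*Proof of Theorem 3.2.* By Lemma 3.3(i), the sum of $e^{-1.5\,\mathrm{cost}(\nu)}$ over the nodes $\nu$ at depth $n$ is at most $2^{-n}$. Summing over all nodes, active or not,

$$\sum_\nu e^{-1.5\,\mathrm{cost}(\nu)}\le2.\tag{4}$$

Each active node contributes at least $(\delta/4)^6$, which bounds the length of the list. Lemma 3.1 gives $\ell\le5K\bar k=O(\Lambda^3(k+\Lambda)^3)$. Step 3 only needs to examine $g\le\rho$, so each active node takes polynomially many operations.

For a node $\nu$ with weights $\pi$, define

$$\mathcal L_\nu(S)=e^{-\sum_j(\pi_j-p)}\prod_{j\in S}\frac{\pi_j}p .$$

Since $\pi_j\ge p$, inequality (3) gives $\mathbb E\mathcal L_\nu(S)\le1$. By (4) and Markov's inequality, with probability at least $1-\delta/2$,

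$$e^{-1.5\,\mathrm{cost}(\nu)}\mathcal L_\nu(S)\le4/\delta\qquad\text{for every node }\nu.\tag{5}$$

Next fix an active node. By (3), Lemma 3.3(ii), and $p\le\pi_j$,

$$\mathbb E\sum_{i\in S\cap U}\ \prod_{j\in S\setminus\{i\}}e^{0.9\phi_i(j)}\le ek.$$

Alternative (b) of Lemma 3.4 therefore occurs at some active node with probability at most

$$2(4/\delta)^6\cdot ek\cdot e^{-0.9(\rho-1)}\le\delta/2.$$

Fix $S$ for which (5) holds and (b) never occurs. Start at the root. Whenever the current node fails to control $S$, move to the child given by alternative (a). By Lemma 3.3(ii), this multiplies $\mathcal L_\nu(S)$ by at least

$$e^{0.9(2g-1)-1}\ge e^{1.75g}.$$

Thus every node reached has $\mathcal L_\nu(S)\ge e^{1.75\,\mathrm{cost}(\nu)}$. By (5), its cost is at most $4\log(4/\delta)$, so it is active. Costs grow by at least $g_0$ at each move. The walk must therefore stop, and it stops at a node that controls $S$. □

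### 3.3 Implementation of the scaling step

*Proof of Lemma 3.1.* We maintain a subspace $E$, initially $\{0\}$, and work in phases. In a phase, let $z_j$ be the projection of $x_j$ onto $E^\perp$, and consider only indices with $z_j\ne0$. For weights $s_j>0$, put

$$H=\mathrm{Id}+\sum_js_jz_jz_j^\top,\qquad\tau_j=s_jz_j^\top H^{-1}z_j,\qquad r_j=\tau_j/c_j.$$

A phase starts with $s_j=c_j/\|z_j\|^2$, so that $r_j\le1$. We will maintain $r_j\le2$.

*Output.* If all $r_j\ge1$, let $M$ equal $H^{-1}$ on $E^\perp$ and $0$ on $E$. Then

$$\sum_jc_jv_jv_j^\top\preceq\sum_j\tau_jv_jv_j^\top=\mathrm{Id}-H^{-1}\preceq\mathrm{Id}.$$

Moreover, $\operatorname{tr}(\mathrm{Id}-M)=\dim E+\sum_j\tau_j\le\dim E+2m$.

*Ending a phase.* Otherwise put $b=1/(d+1)$. Choose an interval $(a,a+b)\subseteq(1,2)$ containing no $r_j$, and let $T=\{j:r_j\le a\}$, which is nonempty. Let $n$ be the rank of $\{z_j:j\in T\}$.

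If $n\le3\sum_{j\in T}c_j$, add these vectors to $E$ and begin a new phase. The sets $T$ removed in this way are disjoint. Hence there are at most $d+1$ phases, and $\dim E\le3m$. Also $E\subseteq\operatorname{colspan}(X)$, so the output is a $5m$-preconditioner.

*Making progress.* If $n>3\sum_{j\in T}c_j$, multiply the weights in $T$ by a factor $\alpha>1$. Write $H=H_0+\alpha H_1$, where $\alpha H_1$ is the contribution of $T$. As $\alpha$ grows, each $\tau_j$ with $j\in T$ increases, the other $\tau_j$ decrease, and the sum of all $\tau_j$ increases. Furthermore,

$$h(\alpha):=\sum_{j\in T}\tau_j=\sum_{i=1}^n\frac\alpha{\alpha+\zeta_i},$$

where $1/\zeta_1\ge\dots\ge1/\zeta_n>0$ are the nonzero eigenvalues of $H_0^{-1}H_1$.

Put $\epsilon_0=b\min\{1,\min_jc_j\}/4$. Since $n-h(1)>\min_jc_j$, we can choose $\alpha$ so that $\Delta=h(\alpha)-h(1)$ lies in $[\epsilon_0/2,\epsilon_0]$. The $\tau_j$ outside $T$ then lose at most $\Delta$ in total. No $r_j$ moves by more than $b/4$, so $r_j\le2$ is preserved. The potential $\sum_jc_j(2-r_j)^2\in[0,4m]$ falls by at least

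$$2(2-a-b/4)\Delta-2(2-a-3b/4)\Delta=b\Delta\ge b\epsilon_0/2.$$

Each phase therefore has polynomially many steps.

*Finding $\alpha$.* Compute $\det(H_0+\alpha H_1)=\sum_iu_i\alpha^i$ by interpolation. The ratio $u_i/u_0$ is the $i$-th elementary symmetric function of the numbers $1/\zeta_l$. It lies between $(\zeta_1\cdots\zeta_i)^{-1}$ and $2^n$ times that value. Thus $u_{i-1}/u_i$ estimates $\zeta_i$ within a factor $2^n$.

For each $i$, we can now form a geometric grid of polynomial size, with ratio $1+\epsilon_0/n$, that covers $[\zeta_i\epsilon_0/(4n),\,4n\zeta_i/\epsilon_0]$. Take the union of these grids and the point $1$. Between consecutive points, each summand of $h$ changes by at most $\epsilon_0/(4n)$. At the last point, $h\ge n-\epsilon_0/4$. Hence one of the points is a valid choice of $\alpha$. □

## 4 Splitting a random support into small blocks

For $I\subseteq[d]$, let $\Pi_I$ be the orthogonal projection onto the span of $\{x_j:j\in I\}$, and put $\bar X=(\mathrm{Id}-\Pi_I)X$.

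**Theorem 4.1.** *Let $2\le k\le d$, $\delta\in(0,1/2)$, and $2\le L\le k\Lambda^{14}$. Put $t=2\lceil\log(100k/\delta)/\log L\rceil$. One can sample a set $I$, independently of $X$, such that the following holds with probability at least $0.9$.*

*We have $|I|\le CkL\Lambda^6$. Moreover, with probability at least $1-\delta/4$, a set $S\sim\mu_{k/d}$ has a partition $\mathcal A$ with these properties:*

*(i) Every part has size at most $t$.*

*(ii) At most $C(k/L+\Lambda)$ parts have more than one element.*

*(iii) $\sum_{A\in\mathcal A}\|\bar Xw_A\|^2\le4\|Xw\|^2$ for every $w$ supported on $S$.*

Only $I$ is used by the algorithm. All other objects in this section belong to the analysis.

Note that $t=O(\Lambda)$. For a sufficiently large constant $C_0$, set

$$p=\frac kd,\qquad h=C_0\Lambda,\qquad\theta=\frac1{32h},\qquad Q=\frac{8t^3}{\theta^2},\qquad\beta=\frac{4t}Q=\frac{\theta^2}{2t^2},\qquad q=QLp.$$

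Then $qd=O(kL\Lambda^5)$. If $q>1/4$, the theorem holds with $I=[d]$ and the partition into singletons. So assume $q\le1/4$. Let $I$ be the union of independent sets $T_1,\dots,T_{n_0}\sim\mu_q$, where $n_0=O(\Lambda)$ is chosen below.

We may assume that $G=X^\top X$ is invertible. To see this, append the rows of $u\cdot\mathrm{Id}$ to $X$. Doing so can only increase the left side of (iii), while the right side converges to its original value as $u\to0$. There are finitely many choices for the good sets $I$, the good sets $S$, and the partitions. These choices are constant along some sequence $u\to0$, so the conclusion passes to the limit.

### 4.1 An auxiliary inner product

For a $d\times d$ matrix $W\succ0$, let $W^{[T]}$ be the inverse of its principal submatrix on $T$, padded with zeros. Then $P_T=W^{1/2}W^{[T]}W^{1/2}$ is the orthogonal projection onto the span of $\{W^{1/2}e_j:j\in T\}$.

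**Lemma 4.2.** *There is $0\prec W\preceq G$ with $\mathbb E_{T\sim\mu_q}P_T\preceq\frac12\mathrm{Id}$. With probability at least $0.9$, we have $|I|\le CkL\Lambda^6$ and $\|\bar Xw\|^2\le2\|w\|_W^2$ for all $w\in\mathbb R^d$.*

*Proof.* Let $a=\lambda_{\min}(G)/2$. If $W\succeq a\,\mathrm{Id}$, then $\mathbb EW^{[T]}\preceq(q/a)\mathrm{Id}$. Hence the continuous map

$$W\mapsto\big(G^{-1}+2\,\mathbb EW^{[T]}\big)^{-1}$$

preserves the compact convex set $\{W:a\,\mathrm{Id}\preceq W\preceq G\}$. By Brouwer's theorem it has a fixed point, which satisfies

$$W^{1/2}G^{-1}W^{1/2}+2\,\mathbb EP_T=\mathrm{Id}.$$

This proves the first assertion.

Apply Claim 2.1 with $b=1/n_0$, $m=1/2$, and $\operatorname{tr}\mathbb EP_T=qd$. For a suitable $n_0=O(\log(qd))=O(\Lambda)$, the average of the $P_{T_r}$ is within $1/4$ of $\mathbb EP_T$ with probability at least $0.95$. On this event,

$$G^{-1}+\frac2{n_0}\sum_rW^{[T_r]}\succeq\frac12W^{-1}.$$

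Let $z=\bar Xw$ and $f=X^\top z$. The vector $f$ vanishes on $I$, so $f^\top W^{-1}f\le2f^\top G^{-1}f\le2\|z\|^2$. Therefore

$$\|z\|^2=\langle f,w\rangle\le\sqrt2\,\|z\|\,\|w\|_W.$$

Finally, $|I|\le20n_0qd$ with probability at least $0.95$, by Markov's inequality. □

### 4.2 Counting the possible blocks

Say that $A$ and $A'$ *collide* if $\|P_AP_{A'}\|>\theta$. Let $\mathcal F$ be the smallest family that contains all singletons and obeys the following rule: if $A,A'\in\mathcal F$ are disjoint and collide, and $|A|+|A'|\le t$, then $A\cup A'\in\mathcal F$. Put $p_1=Lp=q/Q$.

**Lemma 4.3.** *We have $\sum_{A\in\mathcal F}p_1^{|A|}P_A\preceq\beta\,\mathrm{Id}$. For every $n\ge1$,*

$$\sum_{A\in\mathcal F,\ |A|\ge n}p^{|A|}\le2kL^{1-n}.\tag{6}$$

*Proof.* Let $\mathcal F_n$ consist of the members of size at most $n$, and put $\Sigma_n=\sum_{A\in\mathcal F_n}p_1^{|A|}P_A$. We prove $\|\Sigma_n\|\le\beta$ by induction on $n\le t$, starting from $\Sigma_0=0$.

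Assume the bound for $n-1$. For any set $A$ with $|A|\le t$,

$$\sum_{A'\in\mathcal F_{n-1}\text{ colliding with }A}p_1^{|A'|}\le\frac{\operatorname{tr}(P_A\Sigma_{n-1})}{\theta^2}\le\frac1{2t}.\tag{7}$$

We claim that every set $R$ of size $r$, with $1\le r\le t$, satisfies

$$\sum_{A\in\mathcal F_n,\ A\supseteq R}p_1^{|A|-r}\le2^rt^{2r-2}.\tag{8}$$

Each such $A$ is formed by a binary tree of merges. Read this tree from the bottom, keeping track only of the parts that meet $R$. We start with the $r$ singletons of $R$ and perform two kinds of steps:

- There are $r-1$ steps that join two current parts. Each has at most $t^2$ choices.
- There are some number $i\ge0$ of steps that attach to a current part a colliding member of $\mathcal F_{n-1}$ disjoint from $R$. By (7), the choices for each such step have total weight at most $r/(2t)\le1/2$.

The weights of the attached sets multiply to $p_1^{|A|-r}$. The sum in (8) is therefore at most

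$$t^{2r-2}\sum_{i\ge0}\binom{r-1+i}i2^{-i}=2^rt^{2r-2},$$

as claimed.

Let $z$ be a unit eigenvector of $\Sigma_n$ with eigenvalue $s=\|\Sigma_n\|$. For $T\sim\mu_q$, define

$$Y=\sum_{A\in\mathcal F_n,\ A\subseteq T}Q^{-|A|}P_Az .$$

Then $\mathbb EY=sz$ and $P_TY=Y$. By Cauchy–Schwarz and Lemma 4.2,

$$s^2=\big(\mathbb E\langle P_Tz,Y\rangle\big)^2\le\tfrac12\,\mathbb E\|Y\|^2.$$

Only intersecting pairs $A,A'$ contribute to the variance of $Y$. Use $2|\langle P_Az,P_{A'}z\rangle|\le\|P_Az\|^2+\|P_{A'}z\|^2$, and sum over $R=A\cap A'$. With (8), this gives

$$\begin{aligned}\mathbb E\|Y\|^2-s^2&\le\sum_{A\in\mathcal F_n}p_1^{|A|}\|P_Az\|^2\sum_{\emptyset\ne R\subseteq A}Q^{-|R|}\sum_{A'\in\mathcal F_n,\ A'\supseteq R}p_1^{|A'|-|R|}\\&\le\frac s{t^2}\sum_{r\ge1}\Big(\frac{2t^3}Q\Big)^r\le\beta s.\end{aligned}$$

Hence $2s^2\le s^2+\beta s$, which completes the induction.

Finally, sum (8), with $n=t$, over all singletons $R$. This gives $\sum_{A\in\mathcal F}p_1^{|A|}\le2dp_1=2kL$, and (6) follows. □

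### 4.3 Non-colliding blocks are nearly orthogonal

Define a symmetric block matrix $\Gamma$, indexed by $\mathcal F$, as follows. Its block $\Gamma_{AA'}$ is $0$ if $A$ and $A'$ collide, and is $P_AP_{A'}$ otherwise. In particular, the diagonal blocks vanish. Subscripts that are families denote block submatrices.

**Lemma 4.4.** *With probability at least $1-\delta/50$ over $S\sim\mu_p$, every family $\mathcal A\subseteq\mathcal F$ of pairwise disjoint subsets of $S$ satisfies $\|\Gamma_{\mathcal A\mathcal A}\|\le1/2$.*

*Proof.* Put $\omega_A=p^{|A|}$, so that $\sum_A\omega_A\le2k$ by (6).

*Passing to independent blocks.* For one index $j$ at a time, replace the indicator of $j\in S$ by independent copies, one for each $A\in\mathcal F$ containing $j$. This cannot decrease the probability that a violating disjoint family is present.

Indeed, condition on all other variables. If the event depends on the indicator of $j$, its conditional probability is $p$. A disjoint family uses $j$ at most once, so after the replacement one particular copy being $1$ still suffices.

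At the end, each $A$ is present independently with probability $\omega_A$. Call the resulting family $\Omega$. It is enough to bound $\Pr[\|\Gamma_{\Omega\Omega}\|>1/2]$.

*Deterministic bounds.* Let $D$ be block diagonal with blocks $\omega_A\mathrm{Id}$. By Lemma 4.3, for every $A\in\mathcal F$,

$$\sum_{A'}\omega_{A'}\|P_AP_{A'}\|_F^2\le t\beta\le\theta^2.\tag{9}$$

The matrix with blocks $\sqrt{\omega_A\omega_{A'}}P_AP_{A'}$ has norm $\|\sum_A\omega_AP_A\|\le\beta$. By the Schur test with weights $\sqrt{\omega_A}$, and by (9), its restriction to colliding pairs has norm at most $t\beta/\theta$. Consequently,

$$\|D^{1/2}\Gamma D^{1/2}\|\le\beta+t\beta/\theta\le\theta.\tag{10}$$

*Decoupling.* Color $\mathcal F$ uniformly at random with two colors, splitting $\Omega$ into $\Omega_1$ and $\Omega_2$. After padding with zeros, $\Gamma_{\Omega\Omega}$ is four times the average of $\Gamma_{\Omega_1\Omega_2}$. Also $\|\Gamma_{\Omega_1\Omega_2}\|\le\|\Gamma_{\Omega\Omega}\|$. Hence at least $1/8$ of the colorings have $\|\Gamma_{\Omega_1\Omega_2}\|\ge\|\Gamma_{\Omega\Omega}\|/8$.

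At the cost of a factor $8$, it therefore suffices to bound $\Pr[\|\Gamma_{\Omega_1\Omega_2}\|>1/16]$ for each fixed coloring. The families $\Omega_1$ and $\Omega_2$ are now independent. We apply Claim 2.1 three times.

1. For fixed $A$, consider $\sum_{A'\in\Omega_2}\|\Gamma_{AA'}\|^2$. Each term is at most $\theta^2$, and so is the mean, by (9). Take $m=h\theta^2$, and then a union bound weighted by $\omega_A$. Except with probability $O(k)e^{-h/10}$, all $A\in\Omega_1$ satisfy $\|\Gamma_{A\Omega_2}\|^2\le2h\theta^2$.

2. Let $B_{A'}=D^{1/2}\Gamma_{\mathcal FA'}$, and consider $\sum_{A'\in\Omega_2}B_{A'}B_{A'}^\top$. By (9), each term has trace at most $\theta^2$. The mean has trace at most $2k\theta^2$, and by (10) it has norm at most $\theta^2$. Take $m=h\theta^2$. Except with probability $O(k)e^{-h/10}$, we get $\|D^{1/2}\Gamma_{\mathcal F\Omega_2}\|^2\le2h\theta^2$.

3. Fix $\Omega_2$ satisfying the conclusion of Step 2, and put $b=2h\theta^2$. Sum $\Gamma_{A\Omega_2}^\top\Gamma_{A\Omega_2}$ over those $A\in\Omega_1$ with $\|\Gamma_{A\Omega_2}\|^2\le b$. The mean has norm at most $b$ and trace at most $2ktb$. Take $m=hb$. Except with probability $O(kt)e^{-h/10}$, the sum has norm at most $2hb=1/256$.

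On the event of Step 1, the last sum includes every $A\in\Omega_1$, and then $\|\Gamma_{\Omega_1\Omega_2}\|\le1/16$. The total failure probability is $O(kt)e^{-h/10}$, which is at most $\delta/50$ for large $C_0$. □

*Proof of Theorem 4.1.* Fix $I$ as in Lemma 4.2. By (6), the probability that $S$ contains a member of $\mathcal F$ of size greater than $t/2$ is at most $2kL^{-t/2}\le\delta/50$.

The probability that $S$ contains $n$ disjoint members of size at least two is at most $(2k/L)^n/n!$. For $n=\lceil2e^2k/L+\log(50/\delta)\rceil$, this is at most $\delta/50$.

Exclude these two events and the failure event of Lemma 4.4. Start from the singletons of $S$, and merge colliding parts until none remain. By induction, every part lies in $\mathcal F$ and has size at most $t/2$. This proves (i) and (ii).

For (iii), put $y_A=W^{1/2}w_A$, which lies in the range of $P_A$. Distinct parts do not collide, so

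$$\|Xw\|^2\ge\Big\|\sum_Ay_A\Big\|^2\ge(1-\|\Gamma_{\mathcal A\mathcal A}\|)\sum_A\|y_A\|^2\ge\frac14\sum_A\|\bar Xw_A\|^2.\qquad\square$$

## 5 Regression from a list of preconditioners

Apply Theorem 4.1 with $L=k^\eta\Lambda^{14}$ to obtain $I$ and $t$. Then run Algorithm 1 on $\bar X$, with sparsity $t$ and failure probability $\delta'=\delta/(12k^t)$. Since $k^t\le k^2(100k/\delta)^{2/\eta}$, this takes $\mathrm{poly}(N,d)(k/\delta)^{O(1/\eta)}$ operations.

We also have $\log(4t/\delta')=O(\Lambda^2)$. The list therefore has $e^{O(\Lambda^2)}$ members, with $\ell=O(\Lambda^{12})$ and control constant $\rho'=O(\Lambda^2)$.

For each $M$ in the list, use a pivoted Cholesky factorization to write $\mathrm{Id}-M=\sum_ib_ib_i^\top$. There are at most $d$ vectors $b_i$, and they lie in $\operatorname{colspan}(\bar X)$. Let $\bar x_j$ denote the columns of $\bar X$. Form a dictionary $\mathcal D$ from the following vectors, omitting zeros:

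- the columns $\bar x_j$, rescaled to length $1$;
- for every $M$ in the list, the vectors $b_i$ and $M\bar x_j$, rescaled to length $1/\Lambda$.

Let $\mathcal K=\{\sum_{a\in\mathcal D}\alpha_aa:\|\alpha\|_1\le1\}$, and let $R=C_1\sqrt{k+\Lambda^{15}}$ for a large constant $C_1$. Call a set $S$ *good* if

$$\bar Xw\in R\,\|Xw\|\cdot\mathcal K\qquad\text{for every $k$-sparse $w$ supported on }S.$$

Subsets of good sets are good.

**Lemma 5.1.** *With probability at least $0.9$ over $I$, we have $|I|\le Ck^{1+\eta}\Lambda^{20}$ and $\Pr_{S\sim\mu_{k/d}}[S\text{ is good}]\ge1-\delta/2$.*

*Proof.* Fix $I$ as in Theorem 4.1. For $n\le\min\{t,d\}$, a uniform $n$-set is $(t/d)$-spread. By Theorem 3.2, at most a $\delta'$ fraction of the $n$-sets are controlled by no member of the list. The probability that $S$ contains such a set is at most

$$\sum_{n\le t}\delta'\binom dn\Big(\frac kd\Big)^n\le e\,k^t\delta'\le\delta/4.$$

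So with probability at least $1-\delta/2$, the partition of Theorem 4.1 exists and each part is controlled by some member of the list.

Let $A$ be a part with more than one element, let $M$ control it, and put $z=\bar Xw_A$. Then

$$z=\sum_i\langle b_i,z\rangle b_i+\sum_{j\in A}w_jM\bar x_j.$$

We have $\sum_i\langle b_i,z\rangle^2\le\|z\|^2$ and $\sum_i\|b_i\|^2\le\ell$. Also $|w_j|\|M\bar x_j\|\le|w_j|\|\bar x_j\|_M\le\rho'\|z\|$. Thus $z$ has a representation in $\mathcal D$ of $\ell_1$-norm at most

$$\Lambda(\sqrt\ell+t\rho')\|z\|=O(\Lambda^7)\|z\|.$$

A singleton part $A$ needs $\ell_1$-norm $\|\bar Xw_A\|$, and at most $k$ singletons contribute. By Cauchy–Schwarz and Theorem 4.1(ii) and (iii), the total is at most

$$C\sqrt{k+\Lambda^{14}(k/L+\Lambda)}\,\|Xw\|\le R\,\|Xw\|.\qquad\square$$

*Proof of Theorem 1.1.* Fix $I$ as in Lemma 5.1. The fraction of $n$-sets that are not good is nondecreasing in $n$. A set drawn from $\mu_{k/d}$ has at least $k$ elements with probability at least $1/2$. Hence at most a $\delta$ fraction of the $k$-sets are not good.

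The algorithm computes

$$\widehat z\in\arg\min_{z\in R\sqrt N\,\mathcal K}\|(\mathrm{Id}-\Pi_I)y-z\|^2.$$

It returns a solution of $X\widehat w=\Pi_Iy+\widehat z$. One exists because $\mathcal D\subseteq\operatorname{colspan}(\bar X)\subseteq\operatorname{colspan}(X)$.

Suppose $S$ is good. Then $z^*=\bar Xw^*$ is feasible. Orthogonality and the optimality of $\widehat z$ give

$$\|X(\widehat w-w^*)\|^2=\|\Pi_I\xi\|^2+\|\widehat z-z^*\|^2,$$

$$\|\widehat z-z^*\|^2\le2\langle\xi,\widehat z-z^*\rangle\le4R\sqrt N\max_{a\in\mathcal D}|\langle a,\xi\rangle|.$$

If the convex program is solved approximately, its objective error is simply added to this bound.

A union bound over a $1/2$-net of size at most $5^{|I|}$ shows that $\|\Pi_I\xi\|^2\le C\sigma^2(|I|+\log(1/\gamma))$ with probability at least $1-\gamma/2$. For the dictionary,

$$\Pr\Big[\max_{a\in\mathcal D}|\langle a,\xi\rangle|>\sigma x\Big]\le2d\,e^{-x^2/2}+4d\,e^{O(\Lambda^2)}e^{-\Lambda^2x^2/2}.$$

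This is at most $\gamma/2$ for $x=C\sqrt{\log(d/\gamma)}$. Substituting both estimates and dividing by $N$ gives (2). □

*Proof of Corollary 1.2.* In (a), every event has probability at most $d^c$ times its probability under the uniform distribution.

For (b), we use the theorem of Park and Pham [PP24], which provides a constant $C_2\ge2$ with the following property. Let $\mathcal U$ be an increasing family on a finite set, whose minimal members have size at most $k$. If $\mu_q(\mathcal U)\le1/2$, then there is a family $\mathcal C$ such that every member of $\mathcal U$ contains a member of $\mathcal C$, and

$$\sum_{T\in\mathcal C}\Big(\frac q{C_2\log k}\Big)^{|T|}\le\frac12.$$

Run our algorithm with sparsity $k'=\min\{d,\lceil C_2s\log k\rceil\}$, and fix $I$ as in Lemma 5.1. If $k'=d$, all sets are good. Otherwise, let $\mathcal U$ be the increasing family generated by the sets of size at most $k$ that are not good. Then $\mu_{k'/d}(\mathcal U)\le\delta/2$.

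Take $n=\lfloor1/\delta\rfloor$ disjoint copies of $[d]$. The event that $\mathcal U$ occurs in some copy has $\mu_{k'/d}$-probability at most $1/2$, so the theorem applies to it. For each copy, the members of the resulting cover that lie inside that copy cover $\mathcal U$. For at least one copy they satisfy

$$\sum_T(s/d)^{|T|}\le\frac1{2n}\le\delta.$$

By a union bound, every $(s/d)$-spread support is good with probability at least $1-\delta$. The regression analysis above now applies. □

## 6 Conclusions

Replacing one preconditioner by a list avoids the $\Omega(k^2/\delta)$ bound on the number of exceptional dimensions. Together with a decomposition into small blocks, this gives a polynomial-time algorithm for every design. It uses $k^{1+\eta}\,\mathrm{polylog}(d)$ samples for constant error, and fails on only an inverse-polynomial fraction of the supports.

Our bound keeps the $1/\varepsilon^2$ dependence of [CMS26, Fen26]. The preprocessing is slower than Feng's, and its exponent grows as $\eta\to0$.
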